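# Open-Loop Admission of Poisson Traffic to a Single Server with Log-Concave Service: Regular Sequences Are Stochastically Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calls are offered to a single-server queue by a Poisson process, and a binary sequence fixed in advance decides which of them enter. Regular sequences are known to minimize increasing convex costs at a given admission rate. We show that, at any rate below capacity, they are also optimal for the usual stochastic order of long-run distributions, in two settings. With one stream and log-concave service times, they minimize the waiting time. With exponential service times and a second, uncontrolled Poisson stream, they minimize the queue length and the delay of the two streams taken together. In these settings they maximize open-loop goodput for every deadline distribution. The same method shows that a stationary ergodic Cox input to an exponential server gives a stochastically larger queue than a Poisson input of equal rate. This strengthens Ross's conjecture for that queue. Counterexamples show that the service assumptions cannot simply be dropped. The proof replaces multimodularity by a one-sided likelihood ratio bound. An application to round-robin routing is given.

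## 1 Introduction

We study a first-come-first-served single-server queue with an unlimited buffer. Calls of class 1 are offered according to a Poisson process. The controller sees neither the queue nor the clock: it admits the $j$-th call if $a_j=1$, where $(a_j)$ is a binary sequence chosen in advance. A second Poisson stream, of class 2, may also be present and cannot be refused. Customers may have deadlines, but they are served even when late. We look for a sequence that, at a given admission rate, is best for all deadline distributions at once.

Blanc, de Waal, Nain and Towsley [4] studied this overload control problem when the queue length is observed. They stressed that their threshold results need no convexity or concavity of the reward. This matters because the probability of missing a deadline is a bounded function of the delay, and so is never convex unless it is constant. We ask whether convexity is also unnecessary when the queue is not observed.

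The existing open-loop theory rests on convexity. Hajek [6] proved that the regular sequence minimizes the mean queue length at an exponential server, and introduced multimodularity for this purpose. Altman, Gaujal and Hordijk [1] extended the result to increasing convex costs, general stationary data and a class of networks. The optimality of round-robin routing is likewise known for means and increasing convex orders (Ephremides et al. [5], Liu and Towsley [11], Liu and Righter [10]). Ross [15] conjectured that modulating a Poisson input increases the mean delay, and Rolski [13] proved this in the increasing convex order.

None of these results compares the probabilities of exceeding a given level, and such comparisons can go the other way (Whitt [16]). The comparisons in the usual stochastic order that we know of restrict the competing input. Examples are renewal input to an exponential server (Rolski and Stoyan [14]), stochastically monotone Markov modulation (Asmussen et al. [2]), and the recent comparison of random thinning with a timed gate (Hassin and Ravner [7]). Here the competitor is an arbitrary sequence, or an arbitrary intensity.

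The paper makes four contributions, all for loads below capacity.

- For log-concave service times, the regular sequence stochastically minimizes the waiting time among all sequences of the same rate (Proposition 4.1).
- For exponential service times, it stochastically minimizes the queue length even in the presence of the uncontrolled stream (Proposition 5.1). It need not do so for the delay of class 1 alone (Remark 5.1).
- For an exponential server, Ross's comparison holds in the usual stochastic order, with no assumption on the intensity beyond the existence of its mean rate (Proposition 6.2).
- Round robin stochastically minimizes the waiting time among the open-loop splittings of a Poisson stream that keep identical log-concave servers below capacity (Proposition 7.1).

Unlike the convex theory, our results require Poisson arrivals. Unlike [4], they concern one server per queue.

Section 2 reduces the models to one recursion. Section 3 solves a finite horizon problem for that recursion and is the core of the paper. Sections 4 and 5 treat one and two streams. Section 6 frees the admission rate and treats time-varying input. Section 7 gives two applications.

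## 2 The Model

Class 1 calls are offered at the points $t_1<t_2<\cdots$ of a Poisson process of rate $\lambda_1$. The system is empty at time 0. We write $A(j):=a_1+\cdots+a_j$, and say that the sequence has *rate* $r$ if $A(j)/j\to r$.

**Model I.** There is no class 2. Service times are i.i.d., and are either a positive constant or have a log-concave density. The work found by the $j$-th offered call is $V_j$.

**Model II.** Service times are exponential with rate $\mu$. Class 2 is an independent Poisson stream of rate $\lambda_2\in[0,\mu)$. The number in the system is $Q(t)$, and $Q_j:=Q(t_j-)$.

Given a nonincreasing reward function $g:[0,\infty)\to[0,\infty)$, the average reward per offered call is

$$\Gamma(a):=\limsup_{L\to\infty}\frac1L\sum_{j=1}^L a_j\,Eg(V_j),\qquad\text{resp.}\qquad \Gamma(a):=\limsup_{L\to\infty}\frac1L\sum_{j=1}^L\Big(a_j+\frac{\lambda_2}{\lambda_1}\Big)Eg(Q_j).$$

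In Model II both classes earn rewards. Indeed, since calls are offered at rate $\lambda_1$ whatever the past,

$$E\,h(Q_j)=\lambda_1E\int_{t_{j-1}}^{t_j}h(Q(s))\,ds\qquad(t_0:=0)\tag{2.1}$$

for bounded $h$. So $(\lambda_2/\lambda_1)Eg(Q_j)$ is the expected class 2 reward between two offered calls.

We shall work with a more general slotted queue. A *schedule* is a sequence of integers $A(0)\le A(1)\le\cdots$, with $A(0)=0$ unless stated otherwise. In slot $j$, the number of customers that enter is $a_j=A(j)-A(j-1)$, which may now exceed 1. Starting from $W_0=0$, set

$$Z_j:=W_{j-1}+(\text{work of the }a_j\text{ customers})+U_j-C_j,\qquad W_j:=Z_j^+.\tag{2.2}$$

The work requirements $S_n$, uncontrolled inputs $U_j$ and capacities $C_j$ form independent i.i.d. nonnegative sequences, with $ES>0$. We assume one of the following.

- *Continuous case.* $C$ is exponential, and each of $S$, $U$ is constant or has a log-concave density.
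- *Lattice case.* $P(C=c)=(1-q)q^{c-1}$ for $c\ge1$, with $0<q<1$. Each of $S$, $U$ has a log-concave mass function on an interval of integers.

The *capacity rate* is $r_c:=(EC-EU)/ES$.

**Lemma 2.1.** *Model I is a continuous case of (2.2), with $V_j=W_{j-1}$ and $r_c=1/(\lambda_1ES)$. Model II is a lattice case, with $Q_j=W_{j-1}+U_j-1$, $U_j\ge 1$ and $r_c=(\mu-\lambda_2)/\lambda_1$.*

**Proof.** For Model I take $U_j=0$ and $C_j=t_{j+1}-t_j$.

For Model II consider an interval $[0,T]$ between two offered calls. Let $X(t)$ be the number of class 2 arrivals minus the number of potential service completions in $[0,t]$. Put $C':=-\min_{[0,T]}X$ and $U':=X(T)+C'$. An initial queue length $y$ becomes $(y-C')^++U'$ at time $T$.

Let $q$ and $p$ be the probabilities that $X$ reaches $-1$, respectively $+1$, before $T$. For integers $c,u\ge0$, the strong Markov property gives

$$P(C'\ge c,\ X(T)=u-c)=q^cP(X(T)=u)=q^cp^uP(X(T)=0).$$

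Hence $P(C'=c,U'=u)=q^cp^u(1-pq)P(X(T)=0)$, so $C'$ and $U'$ are independent and geometric. Take $S=1$, let $U_j-1$ be the variable $U'$ of the interval ending at $t_j$, and let $C_j-1$ be the variable $C'$ of the interval starting at $t_j$. ∎

Three elementary facts about (2.2) will be used.

*Lack of memory.* The event $\{Z_j<0\}$ has positive probability. Given this event, the unused capacity $Z_j^-$ has the law of $C$. Also, for $x\ge0$,

$$P(Z_j\le x)\le B_x\,P(Z_j<0),\qquad B_x:=\sup_{y\ge0}\frac{P(C\ge y-x)}{P(C>y)}<\infty.\tag{2.3}$$

This remains true conditionally on the preceding slots.

*Unused capacity.* We have
$$\sum_{j\le L}Z_j^-=\max_{0\le j\le L}\Big[\sum_{i\le j}(C_i-U_i)-\sum_{n\le A(j)}S_n\Big].$$
Suppose that $\max_{j\le L}|A(j)-rj|=o(L)$, where $A$ may depend on $L$. All variances are finite, so Doob's inequality gives

$$\sum_{j\le L}EZ_j^-=L\,(r_c-r)^+ES+o(L).\tag{2.4}$$

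If $r<r_c$, conservation of work then gives $EW_L=o(L)$.

*Regular schedules.* A schedule is *regular* with rate $r$ if its increments are those of $\lceil rj+\phi\rceil$ or of $\lfloor rj+\phi\rfloor$ for some $\phi$. Every finite pattern of increments then has a limiting frequency that depends only on $r$. This follows from equidistribution if $r$ is irrational, and from periodicity otherwise.

Now $W_j$ is the maximum, over $0\le m\le j$, of the net input of the last $m$ slots. Suppose that

$$\text{any $m$ consecutive slots admit at most $r'm+o(m)$ customers, with } r'<r_c.\tag{2.5}$$

By the strong law of large numbers, the probability that the maximum requires some $m>M$ tends to 0 as $M\to\infty$, uniformly in $j$. Under (2.5), long-run averages are therefore determined by pattern frequencies.

In particular, for a regular schedule of rate $r<r_c$, the averaged laws of $(W_{j-1},a_j)$ converge in total variation to the law of a pair $(W^*,a^*)$. In Model I, let $V^*$ be distributed as $W^*$ given $a^*=1$. It has no atom in $(0,\infty)$. In Model II, let $Q^*:=W^*+U-1$, with $U$ independent of $W^*$.

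**Remark 2.1.** Random sequences that are independent of the arrivals and services are covered by conditioning and Fatou's lemma.

## 3 The Finite Horizon Problem

Throughout this section, $0\le r<r_c$ and $A^*(j):=\lceil rj\rceil$. The cost $f:[0,\infty)\to\mathbb R$ is Lipschitz, vanishes on some $[x_0,\infty)$, and satisfies

$$Ef(x+S)\ge f(x),\qquad x\ge0.\tag{3.1}$$

Condition (3.1) holds if $f$ is nondecreasing, but Section 4 needs the weaker form. For a horizon $L$ and a price $b\ge0$ on unused capacity, define

$$H^b(A):=\sum_{j=1}^LE\big[f(W_j)+bZ_j^-\big].$$

This depends only on the increments of $A$.

**Proposition 3.1.** *There is a constant $K$ such that, for every $L$, the schedule $A^*$ minimizes $H^K$ over the set $\mathcal A$ of schedules with $A(0)=0$ and $A(j)\le A^*(j)$ for $1\le j\le L$.*

We first describe the effect of an elementary change. A *postponement at $i$* lowers the single value $A(i)$ by an integer $d\ge0$, in such a way that the result $A'$ is nondecreasing. For $i\ge1$ it moves $d$ customers from slot $i$ to slot $i+1$. For $i=0$ it adds $d$ customers to slot 1.

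Let $1\le i\le L$. Put $Y:=Z_i(A')$, and let $T$ be the total work of the $d$ customers, which is independent of $Y$. Count these customers as part of the work carried out of slot $i$. This work is then

$$(Y+T)^+\ \text{ under }A,\qquad Y^++T\ \text{ under }A',\tag{3.2}$$

and the later inputs of the two systems are the same. Let $v(w)$ be the expected cost of slots $i+1,\dots,L$ under $A$, given $W_i=w$. Then

$$H^b(A')-H^b(A)=E\psi(Z_i(A')),\tag{3.3}$$

where

$$\psi(y):=f(y^+)+by^-+Ev(y^++T)-E\big[f((y+T)^+)+b(y+T)^-+v((y+T)^+)\big].$$

The function $\psi$ is bounded. It depends on the schedule only through $d$ and $a_{i+1},\dots,a_L$. For $y\ge0$ the terms in $v$ cancel, and (3.1) gives

$$\psi(y)=f(y)-Ef(y+T)\le0.\tag{3.4}$$

One postponement plays a special role. Define the nondecreasing sequence

$$\sigma(i):=\lceil ri\rceil\quad(i\le0),\qquad \sigma(i):=\lfloor ri\rfloor+1\quad(i\ge1).$$

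It results from postponing one customer at index 0, namely from lowering the value 1 to $\sigma(0)=0$. Let $\psi^b_\ell$ be the function $\psi$ of this postponement when $\ell\ge0$ slots follow it. Let $Y_m$ be the final value of $Z$ when the schedule $\sigma(-m),\dots,\sigma(0)$ is run from an empty system.

The proof of Proposition 3.1 uses three lemmas, which are proved in the Appendix. The first one fixes $K$.

**Lemma 3.1.** *There is a constant $K$, at least the Lipschitz constant of $f$, such that $w\mapsto E[\sum_{j\le L}f(W_j)\mid W_0=w]$ is $K$-Lipschitz for every schedule and every $L$.*

**Lemma 3.2.** *Let a primed system be obtained from another either by a postponement at $i\ge0$, or (with $i:=0$) by replacing $W_0=0$ with an independent nonnegative initial workload, integer-valued in the lattice case. For $j>i$ put $\kappa_j:=P(Z_j'<0)/P(Z_j<0)$. Then $0<\kappa_{i+1}\le\kappa_{i+2}\le\cdots\le1$, and*

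$$E\psi(Z'_j)\le\kappa_j\,E\psi(Z_j)$$

*for every bounded measurable $\psi$ that is nonpositive on $[0,\infty)$.*

**Lemma 3.3.** *$E\psi^K_\ell(Y_m)\ge0$ for all $\ell\ge0$ and $m\ge1$.*

**Proof of Proposition 3.1.** Write $H=H^K$. The set $\mathcal A$ is finite. Among the minimizers of $H$, choose $A$ with the largest $\sum_jA(j)$, and suppose that $A\ne A^*$.

*Step 1: a regular barrier.* Let $n$ be the last index in $\{0,\dots,L\}$ at which $rj-A(j)$ is maximal. The maximum is positive, so $n\ge1$ and $A(n)<A^*(n)$. We have $A(j)-A(n)\ge r(j-n)$ for all $j$, strictly for $j>n$. Since $A$ is integer-valued,

$$A(j)\ge s(j):=A(n)+\sigma(j-n),\qquad 0\le j\le L.$$

Let $B$ be obtained from $A$ by raising $A(n)$ by one. Since $\sigma(1)\ge1$, we have $B\in\mathcal A$. The choice of $A$ gives

$$H(A)-H(B)<0.\tag{3.5}$$

We show that this inequality survives when $A$ is lowered to $s$.

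*Step 2: lowering the future.* For $n\le j\le L$, let $A^j$ and $B^j$ be obtained from $A$ and $B$ by replacing the values at $n+1,\dots,j$ with those of $s$. All these sequences lie in $\mathcal A$. For $j>n$ set

$$x_j:=H(A^j)-H(A^{j-1}),\qquad y_j:=H(B^j)-H(B^{j-1}).$$

Both differences come from a postponement at $j$, with the same $d$ and the same later increments. Moreover, $Z_j$ depends only on the schedule up to $j$. By (3.3) there is therefore a single function $\psi_j$, satisfying (3.4), such that

$$x_j=E\psi_j(Z_j(A^L)),\qquad y_j=E\psi_j(Z_j(B^L)).$$

Now $A^L$ is obtained from $B^L$ by a postponement at $n$. Lemma 3.2 gives $x_j\le\kappa_jy_j$, that is,

$$y_j-x_j\ge(\kappa_j^{-1}-1)\,x_j.$$

The weights $\kappa_j^{-1}-1$ are nonnegative and nonincreasing. The partial sums $x_{n+1}+\cdots+x_j=H(A^j)-H(A)$ are nonnegative, because $A$ is a minimizer. Summation by parts yields $\sum_j(y_j-x_j)\ge0$. With (3.5), this gives

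$$E\psi^K_{L-n}(Z_n(A))=H(A^L)-H(B^L)\le H(A)-H(B)<0.\tag{3.6}$$

*Step 3: lowering the past.* Lower $A(0),A(1),\dots,A(n-1)$, in this order, to the values of $s$, which may be negative. Each change is a postponement at an index below $n$. By Lemma 3.2, the left-hand side of (3.6) stays negative after each of them. At the end $Z_n$ has the law of $Y_n$, so $E\psi^K_{L-n}(Y_n)<0$. This contradicts Lemma 3.3. ∎

A multimodularity proof would establish $x_j\le y_j$ for every schedule. We obtain only the sum of these inequalities, and only at a minimizer, but this is enough. Touching a minimizer with a member of an ordered family is a standard idea of Aubry–Mather theory (see Bangert [3]). Summation against monotone weights is the mechanism behind the interval dominance order of Quah and Strulovici [12].

The price $K$ and the constraint $A\le A^*$ disappear in the long run.

**Proposition 3.2.** *For every schedule of rate $r<r_c$,*

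$$\liminf_{L\to\infty}\frac1L\sum_{j\le L}Ef(W_j)\ge Ef(W^*).$$

*In particular, $\liminf_L L^{-1}\sum_{j\le L}P(W_j>x)\ge P(W^*>x)$ for every $x$.*

**Proof.** Let $e_L:=\max_{j\le L}|A(j)-A^*(j)|$, so that $e_L=o(L)$. The schedule $\hat A:=(A-e_L)^+$ lies in $\mathcal A$, and hence $H^K(\hat A)\ge H^K(A^*)$. By (2.4), the unused capacities of $\hat A$ and $A^*$ differ by $o(L)$ in expectation. Thus $H^0(\hat A)\ge H^0(A^*)-o(L)$.

The schedule $\hat A$ arises from $A$ by deleting at most $e_L$ customers. By Lemma 3.1, each deletion changes $H^0$ by at most $K\,ES$. This proves the first statement. For the second, let $x\ge0$, take $f(w)=\min\{(w-x)^+/\varepsilon,1\}-1$, and let $\varepsilon\downarrow0$. ∎

## 4 Average Reward Problem: the Single-Stream Case

Proposition 3.2 concerns the work seen by all offered calls. We now pass to the work seen by the admitted ones.

**Proposition 4.1.** *In Model I, let the admission sequence $a$ have rate $r\in(0,r_c)$. Then, for every $x\ge0$,*

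$$\liminf_{L\to\infty}\frac1{A(L)}\sum_{j\le L}a_jP(V_j>x)\ge P(V^*>x).\tag{4.1}$$

*Consequently $\Gamma(a)\le r\,Eg(V^*)$ for every nonincreasing $g\ge0$. Regular sequences attain equality in both statements.*

**Proof.** First let $g$ be nonincreasing, twice continuously differentiable, and zero on some $[x_0,\infty)$. Define

$$F(x):=\sum_{i\ge0}Eg(x+S_1+\cdots+S_i),\qquad f:=F'.$$

Since $\sum_iP(S_1+\cdots+S_i\le x_0)<\infty$, the series may be differentiated twice. Thus $F$ is bounded, and $f$ is Lipschitz and zero on $[x_0,\infty)$. We have $F(x)-EF(x+S)=g(x)$. Differentiation gives $f(x)-Ef(x+S)=g'(x)\le0$, which is (3.1).

Let $X_j$ be the work just after $t_j$. Then

$$EF(W_{j-1})-EF(X_j)=a_jEg(V_j).$$

Given $X_j$, the variable $Z_j$ has density $\lambda_1e^{-\lambda_1(X_j-y)}$ on $y<X_j$. Therefore

$$EF(X_j)-EF(W_j)=E\int_0^{X_j}f(y)e^{-\lambda_1(X_j-y)}dy=\frac{1}{\lambda_1}Ef(W_j)-f(0)\,EZ_j^-,$$

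where we used $P(Z_j<0)=\lambda_1EZ_j^-$. Adding the two identities and summing over $j$ gives

$$\sum_{j\le L}a_jEg(V_j)=-\frac1{\lambda_1}\sum_{j\le L}Ef(W_j)+f(0)\sum_{j\le L}EZ_j^-+O(1).$$

By (2.4), the last sum is the same, up to $o(L)$, for all sequences of rate $r$. Proposition 3.2 now gives $\Gamma(a)\le rEg(V^*)$.

To obtain (4.1), choose $g$ equal to 1 on $[0,x]$ and to 0 beyond $x+\varepsilon$, and let $\varepsilon\downarrow0$. Since $V^*$ has no positive atom, the reward bound holds for the indicator of every interval $[0,x]$ or $[0,x)$, with $x\le\infty$. A general $g$ is a mixture of such indicators, and Fatou's lemma concludes the proof. ∎

**Remark 4.1.** The result fails for general service times. Let $S=3$ with probability $\varepsilon$ and $S=0$ otherwise. Take $\lambda_1=m$ and $r=1/(2m)$, and let $m\to\infty$. The gaps of the regular sequence tend to 2, so the fraction of customers who wait is at least $\varepsilon-o(1)$.

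Now admit two consecutive calls out of every $4m$. The time $G$ between pairs tends to 4. Choose $\theta$ with $e^{3\theta}=1/\varepsilon$. Then $\beta:=Ee^{\theta(S_1+S_2-G)}\le4\varepsilon^{4/3}+o(1)$. By Chernoff's bound, the first call of a pair waits with probability at most $\sum_{i\ge1}\beta^i$. The second waits only if the first waits or has $S=3$. The fraction who wait is thus at most $\varepsilon/2+O(\varepsilon^{4/3})+o(1)$, which is smaller when $\varepsilon$ is small.

## 5 Average Reward Problem: the Two-Stream Case

We turn to the model of [4] with one server, operated in open loop.

**Proposition 5.1.** *In Model II, let the admission sequence have rate $r<r_c$. Then, for every integer $n\ge0$,*

$$\liminf_{t\to\infty}\frac1t\int_0^tP(Q(s)>n)\,ds\ge P(Q^*>n),\tag{5.1}$$

*with equality for regular sequences. Moreover, for every nonincreasing $g\ge0$, regular sequences maximize $\Gamma$ among all sequences of rate $r$.*

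**Proof.** By Lemma 2.1, $Q_j=W_{j-1}+U_j-1$, with $U_j$ independent of $W_{j-1}$. Proposition 3.2 and Fatou's lemma give

$$\liminf_L\frac1L\sum_{j\le L}P(Q_j>n)\ge P(Q^*>n).\tag{5.2}$$

Since $E|t_L-L/\lambda_1|=o(L)$, identity (2.1) turns this into (5.1).

For the reward, it suffices by mixing to treat $g=1_{[0,n]}$. Up to time $t_L$, the numbers of transitions $i\to i+1$ and $i+1\to i$ differ by at most one. Summing over $i\le n$ and using (2.1), we get

$$\sum_{j\le L}\Big(a_j+\frac{\lambda_2}{\lambda_1}\Big)P(Q_j\le n)=\frac\mu{\lambda_1}\sum_{j\le L}P(Q_j>0)-\frac\mu{\lambda_1}\sum_{j\le L}P(Q_j>n+1)+O(1).$$

The first term on the right is the expected number of departures by time $t_L$. Since $EQ(t_L)=o(L)$, it equals $L(r+\lambda_2/\lambda_1)+o(L)$ for every sequence of rate $r$. Applying (5.2) to the second term concludes the proof. ∎

**Remark 5.1.** When $\lambda_2>0$, the class 2 reward cannot be left out, because class 1 can improve its own tail by entering in bursts. To see this, compare admitting one call in $m$ with admitting two consecutive calls in $2m$. Put $\rho:=\lambda_2/\mu$.

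Look backwards over a time $s$ from an admitted call in steady state. Let $X(s)$ count class 2 arrivals minus potential services, $\Pi(s)$ the offered calls, and $N(s)\le1+\Pi(s)/m$ the admitted ones. The call finds at least $n$ customers exactly when $\tau:=\inf\{s:X(s)+N(s)=n\}$ is finite. If $\tilde P$ is the law under which $\lambda_2$ and $\mu$ are exchanged, then

$$P(\tau<\infty)=\tilde E\rho^{X(\tau)}=\rho^n\,\tilde E\rho^{-N(\tau)}.$$

Take $n=\lfloor3m(\mu-\lambda_2)/(2\lambda_1)\rfloor$ and let $m\to\infty$. Let $\tau_n\ge\tau$ be the time at which $X$ reaches $n$. Under $\tilde P$, the count $\Pi(\tau_n)$ is a sum of $n$ i.i.d. variables with mean $\lambda_1/(\mu-\lambda_2)$ and a finite exponential moment. Hence $\Pi(\tau_n)/m\to3/2$ in probability, and $\rho^{-N(\tau)}$ is bounded in $L^2$.

With probability tending to one, $N(\tau)\le2$, and so $\tau_{n-2}\le\tau\le\tau_n$. Thus $\Pi(\tau)/m\to3/2$ as well. It follows that $N(\tau)\to1$ for the regular sequence, while $N(\tau)$ tends to 0 and 1 for the first and second calls of a pair. The fraction of admitted calls that find at least $n$ customers is therefore asymptotic to $\rho^{n-1}$ for the regular sequence, and to the smaller quantity $\rho^{n-1}(1+\rho)/2$ for pairs.

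## 6 Extensions of the Model

### 6.1 Unconstrained admission rate

We now allow all sequences, including those that have no rate or that overload the server.

**Proposition 6.1.** *In Model I or II, let $g$ be nonincreasing with $g(x)\to0$ as $x\to\infty$. Then a regular sequence of some rate $r^*<r_c$ maximizes $\Gamma$ over all admission sequences.*

**Proof.** For $\omega\in\{0,1\}^{\mathbb Z}$, let $u_M(\omega)$ be the term of index 0 in the sum defining $\Gamma$, when (2.2) is started from zero $M$ slots earlier. The functions $u_M$ are continuous and uniformly bounded, and they decrease to a limit $u$. Hence $\nu\mapsto\int u\,d\nu$ is upper semicontinuous on the compact set of shift-invariant probability measures. Let $\gamma$ be its maximum.

Let $a$ be any sequence, extended by zeros to the left. Choose horizons that realize $\Gamma(a)$ and along which the empirical measures of the shifts of $a$ converge. The limit $\nu$ is shift-invariant. Emptying the system can only increase later rewards, so $\Gamma(a)\le\int u_M\,d\nu$ for every $M$. Thus $\Gamma(a)\le\gamma$.

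Conversely, apply the ergodic theorem to a maximizing measure. It provides an $\omega$ that has a rate $r$ and along which the average of $u$ is at least $\gamma$. Then $\Gamma(\omega_1,\omega_2,\dots)\ge\gamma$.

If $r<r_c$, the regular sequence of rate $r$ does at least as well, by Proposition 4.1 or 5.1 (the case $r=0$ of Model I is trivial). If $r\ge r_c$, then (2.4) gives $\sum_{j\le L}P(Z_j<0)=o(L)$. By (2.3), $\sum_{j\le L}P(W_j\le x)=o(L)$ for every $x$. Since $g$ tends to 0, we get $\gamma=0$, and $r^*=0$ is optimal. ∎

### 6.2 Time-varying Poisson input

Consider one exponential server of rate $\mu$, initially empty. Let the number of arrivals by time $t$ be $\Pi(\Lambda(t))$. Here $\Pi$ is a unit Poisson process, and $\Lambda$ is nondecreasing and right-continuous with $\Lambda(0)=0$. The function $\Lambda$ may be random, provided that it is independent of $\Pi$ and of the services.

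**Proposition 6.2.** *Suppose that $\Lambda(t)/t\to\lambda$ almost surely, for a constant $\lambda\in(0,\mu)$. Then, for every integer $n\ge0$,*

$$\liminf_{t\to\infty}\frac1t\int_0^tP(Q(s)\ge n)\,ds\ge(\lambda/\mu)^n.$$

*In particular, under any stationary ergodic intensity of mean $\lambda$, the stationary queue length and workload are stochastically at least as large as in the M/M/1 queue with arrival rate $\lambda$.*

**Proof.** By conditioning and Fatou's lemma, we may take $\Lambda$ deterministic. Fix $h>0$, and let $N_j$ be the number of potential services in $((j-1)h,jh]$. With $q:=1-e^{-\mu h}$, we have $P(N_j\ge c)\le q^c$. Hence there are i.i.d. variables $C_j'\ge N_j$, independent of $\Pi$, with $P(C'_j\ge c)=q^c$.

Consider the lattice case of (2.2) with

$$S_i:=\Pi(ih)-\Pi((i-1)h),\qquad U_j:=1,\qquad C_j:=C_j'+1,\qquad A(j):=\lceil\Lambda(jh)/h\rceil.$$

The Poisson law is log-concave. The schedule has rate $\lambda$, which is below $r_c=(e^{\mu h}-1)/h$. Since $hA(i)\ge\Lambda(ih)$,

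$$W_j=\max_{0\le i\le j}\Big[\Pi(hA(j))-\Pi(hA(i))-\sum_{l=i+1}^jC'_l\Big]\le Q(jh)+\Pi(hA(j))-\Pi(\Lambda(jh)).$$

The last difference is nonzero with probability at most $h$. A service completes in $(jh,(j+1)h]$ with probability at most $\mu h$. By Proposition 3.2, the lower limit in the statement is therefore at least $P(W^*\ge n)-(1+\mu)h$.

Any $m$ consecutive slots of a regular schedule of rate $\lambda$ admit at least $\lfloor\lambda m\rfloor$ of the batches $S_i$. So $W^*$ is stochastically at least

$$\sup_{m\ge0}\big[\Pi(h\lfloor\lambda m\rfloor)-C'_1-\cdots-C'_m\big].$$

Put $m=\lfloor t/h\rfloor$ and let $h\downarrow0$. The finite-dimensional laws of the bracket converge to those of $X(t)$, the difference of independent Poisson processes of rates $\lambda$ and $\mu$. Using finite sets that increase to the positive rationals, we obtain

$$\liminf_{h\downarrow0}P(W^*\ge n)\ge P\big(\sup_tX(t)\ge n\big)=(\lambda/\mu)^n.$$

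This proves the first statement. The second follows because the stationary queue dominates the initially empty one, and because the workload is a sum of $Q$ independent exponential variables. ∎

**Remark 6.1.** The workload comparison fails for constant service times. The example synchronizes input and service, in the spirit of Heyman [8]. Take unit service times and $\Lambda(t)=\rho\lfloor t\rfloor$ with $0<\rho<1$. In steady state, the work just after an integer time equals 0 with probability $1-\rho$, and equals 1 with probability $(1-\rho)(e^\rho-1)$. For $0<x<1$, the fraction of time during which the work is at most $x$ is thus $(1-\rho)(1+x(e^\rho-1))$. This exceeds the M/D/1 value $(1-\rho)e^{\rho x}$.

## 7 Applications

**Example 1.** Suppose that customers have i.i.d. finite deadlines $D$ on their sojourn times, independent of everything else. In Model I take $g(x)=P(x+S\le D)$. In Model II, where both classes have the same deadline law, let $g(n)$ be the probability that a sum of $n+1$ service times is at most $D$. Then $\lambda_1\Gamma$ is the goodput of the system.

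In both cases $g$ decreases to 0, whatever the law of $D$. By Proposition 6.1, a regular sequence maximizes the goodput among open-loop policies. The deadline law enters only through the number $r^*$. If a rate below capacity is prescribed instead, Propositions 4.1 and 5.1 show that the controller need not know the deadline law at all.

**Example 2.** A dispatcher rejects each offered call or sends it to one of $N$ identical queues, following a sequence fixed in advance. Either every queue is as in Model I, or every queue is as in Model II with its own class 2 stream. Suppose that queue $i$ receives a limiting fraction $r_i<r_c$ of the offered calls, and put $r:=\sum_ir_i$.

**Proposition 7.1.** *Among such sequences with a given total rate $r$, regular admission followed by round-robin routing maximizes the total average reward, for every nonincreasing $g\ge0$.*

**Proof.** Let $R(y)$ be the reward of one queue under a regular sequence of rate $y$. By Proposition 4.1 or 5.1, the total reward is at most $\sum_iR(r_i)$.

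Build a sequence for a single queue whose $n$-th cycle consists of $N$ regular blocks of length $n$, with rates $r_1,\dots,r_N$. It has rate $r/N$. Any $m$ consecutive slots meet $O(\sqrt m)$ blocks, so (2.5) holds with $r'=\max_ir_i$. Its pattern frequencies are the averages of those of the $N$ regular sequences, and its reward is therefore $N^{-1}\sum_iR(r_i)$. The same propositions give $\sum_iR(r_i)\le NR(r/N)$.

Finally, under the schedule $\lceil rj\rceil$ and round robin, queue $i$ receives

$$\big\lceil(\lceil rj\rceil-i+1)/N\big\rceil=\big\lceil(rj-i+1)/N\big\rceil$$

of the first $j$ calls. This is regular with rate $r/N$, so the bound is attained. ∎

Take $r=1$ and $g=1_{[0,x]}$ in Model I. Round robin then minimizes the long-run fraction of customers who wait longer than $x$, for all $x$ simultaneously.

## A Appendix

**Proof of Lemma 3.1.** Let $c$ be the Lipschitz constant of $f$, and let $\tau$ be the first slot in which $Z_j<0$. On each sample path, $W_j$ is a piecewise linear function of $w$ with right derivative $1\{\tau>j\}$. For almost every $w$, the derivative of $\sum_jf(W_j)$ is therefore bounded in absolute value by $c\sum_j1\{\tau\ge j,\ Z_j\le x_0\}$.

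The event $\{\tau\ge j\}$ depends only on the slots before $j$. By (2.3), the expectation of the bound is at most $cB_{x_0}\sum_jP(\tau=j)\le cB_{x_0}$. Integrating in $w$ proves the lemma with $K:=cB_{x_0}\ge c$. ∎

**Proof of Lemma 3.2.** Say that a finite signed measure on $\mathbb R$ is *of type $(-,+)$* if, for some $x\in[-\infty,\infty]$, it is nonpositive on $(-\infty,x)$ and nonnegative on $(x,\infty)$. For random variables, write $X\prec X'$ if $\mathcal L(X')-\kappa\mathcal L(X)$ is of type $(-,+)$ for every $\kappa\in[0,1]$, where $\mathcal L$ denotes the law.

*Step 1: the dynamics preserve $\prec$.* The image of a measure of type $(-,+)$ under $y\mapsto y^+$ is of the same type, with $x$ replaced by $x^+$. Translations also preserve the type.

So does convolution with a log-concave density $\varphi$. This is the classical variation diminishing property (Karlin [9]), and we recall the argument. Write the measure as $\nu^+-\nu^-$, where $\nu^-$ is carried by $\{u\le x\}$ and $\nu^+$ by $\{u'\ge x\}$. Put $p_\pm:=\varphi*\nu^\pm$. For $u\le u'$ and $y<y'$, log-concavity gives

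$$\varphi(y-u')\varphi(y'-u)\le\varphi(y-u)\varphi(y'-u').$$

Integration yields $p_+(y)p_-(y')\le p_-(y)p_+(y')$. So $p_+-p_-$ cannot be positive at $y$ and negative at $y'$.

The same proof applies to mass functions on the integers. Since $S$, $U$ and $-C$ are log-concave or constant, every operation in (2.2) preserves $\prec$.

*Step 2: the initial comparison.* For any $Y$ we have $Y\prec Y^+$, with $x=0$. Adding the $d$ work requirements and taking positive parts gives $(Y+T)^+\prec Y^++T$. This compares the two variables in (3.2).

We also have $0\prec W$ for every $W\ge0$, again with $x=0$. This covers a random initial workload, and hence a postponement at 0. By Step 1, in every case $Z_j\prec Z_j'$ for all $j>i$.

*Step 3: conclusion.* Let $\pi$ and $\pi'$ be the laws of $Z_j$ and $Z'_j$. By lack of memory, $\pi'=\kappa_j\pi$ on $(-\infty,0)$, and $\kappa_j>0$. The measure $\pi'-\pi$ is of type $(-,+)$ and has total mass zero. It therefore gives nonpositive mass to $(-\infty,0)$, so $\kappa_j\le1$.

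Let $0\le\kappa<\kappa_j$. Since $C$ is unbounded, $\pi'-\kappa\pi$ gives positive mass to $(-\infty,y)$ for every $y<0$. Being of type $(-,+)$, it must be nonnegative everywhere. Letting $\kappa\uparrow\kappa_j$ shows that $\pi'-\kappa_j\pi$ is a nonnegative measure carried by $[0,\infty)$. This proves the inequality for $\psi$.

Finally, the two systems pass from $Z_j$ to $Z_{j+1}$ by the same Markov kernel. Hence $\mathcal L(Z'_{j+1})\ge\kappa_j\mathcal L(Z_{j+1})$, which gives $\kappa_{j+1}\ge\kappa_j$. ∎

**Proof of Lemma 3.3.** The proof has three steps.

*Step 1: the price $K$ covers all later costs.* We claim that

$$\psi^0_{\ell'}\le\psi^K_\ell\qquad\text{for }\ell'\ge\ell.\tag{A.1}$$

Run the two systems of (3.2), given $Y=y$, with the same later inputs. Let $\Delta\ge0$ be the difference between the amounts of work they carry after $\ell$ further slots. By conservation of work, $\Delta$ is also the difference between their total unused capacities up to that point. Thus $\psi^K_\ell(y)=\psi^0_\ell(y)+K\,E\Delta$. By Lemma 3.1, $\psi^0_{\ell'}(y)\le\psi^0_\ell(y)+K\,E\Delta$, which proves (A.1).

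Taking $\ell=0$ and using $\Delta\le T$, we also get

$$\psi^0_{\ell'}\le2K\,ES\qquad\text{for all }\ell'.\tag{A.2}$$

*Step 2: one negative value forces many.* The last $i$ slots leading to $Y_m$ admit $\lfloor ri\rfloor$ customers, and $r<r_c$. As under (2.5), the variables $Y_m$ are bounded above in probability, uniformly in $m$. By (2.3), $\delta:=\inf_mP(Y_m<0)>0$.

Suppose that $E\psi^K_\ell(Y_m)=-\eta<0$. For $m'\ge m$, the variable $Y_{m'}$ results from the same last $m$ slots as $Y_m$, but with a random initial workload. Lemma 3.2 applies, with a factor $\kappa\ge P(Y_{m'}<0)\ge\delta$. Together with (A.1), this gives

$$E\psi^0_{\ell'}(Y_{m'})\le-\delta\eta\qquad\text{for all }\ell'\ge\ell,\ m'\ge m.\tag{A.3}$$

*Step 3: a closed cycle of postponements.* Fix a horizon $L>\ell+m$ and put $\theta_j:=rj-\lceil rj\rceil+1\in(0,1]$. Starting from $A^*$, lower each of the values at $0,1,\dots,L$ by one. Do so in increasing order of $\theta_j$, breaking ties by increasing $j$.

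Just after index $n$ has been lowered, its value is the integer $rn-\theta_n$. The value at $j$ is then

$$\lceil rj\rceil-1\{\theta_j\le\theta_n\}=\lceil rj-\theta_n\rceil\quad(j\le n),\qquad \lceil rj\rceil-1\{\theta_j<\theta_n\}=\lfloor rj-\theta_n\rfloor+1\quad(j>n).$$

In both cases this equals $rn-\theta_n+\sigma(j-n)$. Every step is therefore a postponement.

By (3.3), the step at $n\ge1$ changes $H^0$ by $E\psi^0_{L-n}(Y_n)$. By Lemma 3.1, the step at 0 changes it by at most $K\,ES$. The final schedule $A^*-1$ has the same increments as $A^*$, so the changes sum to zero. Using (A.3) for $m\le n\le L-\ell$ and (A.2) for the other $n\ge1$, we obtain

$$0\le-\delta\eta\,(L-\ell-m+1)+2K\,ES\,(\ell+m).$$

This is false for large $L$, and the lemma follows. ∎
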